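# Beyond Quadratic Activations: Noisy Gradient Descent Trains ReLU Networks to Near-Optimal Circular Codes for Modular Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained on addition modulo a prime $p$ arrange their weights on circles. Existing proofs that training produces this structure treat quadratic activations, or the early phase in which a smooth activation is nearly quadratic. We follow a two-layer ReLU network from random initialization to a nearly global optimum. The algorithm is full-batch gradient descent on both layers, with Gaussian weight noise and a bound on the norm of each neuron, run from a small initialization at a high softmax temperature. After polynomially many steps, three things hold with high probability. First, every neuron is close to a function of one phase $2\pi ka/p$, and the waveform that training builds is an explicit clipped sine. Second, width $O(\varepsilon^{-2}\log p)$ suffices to reach $1-\varepsilon$ times the largest normalized margin of any ReLU network of any width, and logarithmic width is necessary. Third, after one rescaling, the network minimizes cross-entropy with weight decay up to a factor $1+\varepsilon$, for every weight-decay coefficient. The main step is a convergence theorem for a nonlocal gradient flow on the circle, in the regime where the activation has a kink and all harmonics interact.

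## 1 Introduction

Neural collapse predicts that a trained classifier places its classes at the vertices of a simplex (Papyan et al., 2020). Networks trained on $(a+b)\bmod p$ instead display circles (Liu et al., 2022; Nanda et al., 2023; Gromov, 2023). Tan, Gai and Zhang (2026) ask why a two-layer ReLU network that sees only class labels should find this geometry. Their answer assumes a classifier of rank two and an additive feature model, and it compares two candidate configurations. A complete answer would start from random weights, follow the optimizer, and compare the result with every other network.

For the activation $h^2$, the Fourier transform splits a neuron into independent three-variable systems, and much is known (Morwani et al., 2024; He et al., 2026a,b). ReLU couples the frequencies, and its outcome is different. Trained ReLU neurons resemble square waves with soft edges (Swaroop, 2026). A single ReLU neuron can also fail to select any frequency on an open set of initializations (Memana, 2026).

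We analyze ReLU training with weight noise, a regularizer already used in the first grokking experiments (Power et al., 2022). The noise smooths the kink while the weights are tiny. By the end of training it is an arbitrarily small fraction of the weights. All our guarantees concern the exact ReLU network with the noise removed.

The paper has three contributions. **(1) Global convergence in polynomial time.** Training reaches a nearly maximal margin at logarithmic width, and one rescaling gives a nearly global minimizer of the regularized loss (Theorem 4.1). To our knowledge this is the first such guarantee for ReLU networks on modular addition. **(2) The dynamics of the waveform.** Once a frequency has been selected, gradient flow deforms the cosine into a clipped sine and cannot stall at a square wave or any other staircase (Theorem 5.3). **(3) Circles and the simplex together.** Each trained neuron is circular, while the logits of the whole network are close to those of a simplex. A classifier of rank two has vanishing normalized margin (Proposition 6.3).

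## 2 Related Work

Morwani et al. (2024) characterize maximum-margin quadratic networks for modular addition and observe periodic ReLU neurons experimentally. They do not analyze training. We use their idea of certifying the margin through a single-neuron problem. Mohamadi et al. (2024) prove sample bounds for quadratic networks, and McCracken et al. (2025) argue that logarithmically many frequencies suffice.

The closest dynamical results are those of He et al. (2026a,b). For quadratic activations they prove frequency selection and phase alignment. The second paper trains on the full table, with norm constraints and small logits, and fits the scale afterwards. We adopt that protocol and add weight noise and a small initialization. Wang et al. (2026) derive the same leading-order equations for smooth activations and identify the selected frequency as the first to blow up. They do not claim that the approximation holds throughout training. Related races appear in Kunin et al. (2025) and Yarotsky et al. (2026). Our Proposition 5.2 is a quantitative version of this known mechanism. The new part of the analysis begins where the quadratic approximation ends.

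General implicit-bias theorems give stationary points of the margin problem (Lyu and Li, 2020), or global optimality at infinite width under convergence assumptions (Chizat and Bach, 2020). Our monotone quotient is modelled on the normalized margin of Lyu and Li. The decoupling of neurons at small logits goes back to Maennel et al. (2018). Our treatment of flat pieces is inspired by entropy conditions for sticky particles (Brenier and Grenier, 1998). Rearrangement on $\mathbb Z_p$ through Pollard's theorem follows Lev (2001), and passing from near-equality to structure through Freiman's theorem follows Christ (2019).

## 3 Background and Preliminaries

### 3.1 Networks, Margins, and Weight Decay

We equip $\mathbb Z_p$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$ with uniform probability measures. Norms, gradients, convolutions and Fourier coefficients refer to these measures. We write $w^\circ=w-\mathbb Ew$. The constants $c,C>0$ are absolute unless they carry a subscript.

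A neuron is a triple $\theta=(u,v,w)$ of real functions on $\mathbb Z_p$, with $\|\theta\|^2=\|u\|^2+\|v\|^2+\|w\|^2$. A network $\Theta=(\theta_1,\dots,\theta_m)$ has $\|\Theta\|^2=\sum_j\|\theta_j\|^2$ and logits
$$f_\Theta(a,b,c)=\sum_{j=1}^m\big(u_j(a)+v_j(b)\big)_+\,w_j(c).$$
The cross-entropy at temperature $\tau$ and the regularized objective are
$$\mathcal L_\tau(\Theta)=\mathbb E_{a,b}\Big[\log\sum_c e^{f_\Theta(a,b,c)/\tau}-\frac{f_\Theta(a,b,a+b)}{\tau}\Big],\qquad \mathcal J_\lambda(\Theta)=\mathcal L_1(\Theta)+\lambda\|\Theta\|^2 .$$
The *gaps* of $\Theta$ are the numbers $f_\Theta(a,b,a+b)-f_\Theta(a,b,c)$ with $c\ne a+b$. The normalized margin $\gamma(\Theta)$ is the smallest gap divided by $\|\Theta\|^2$. Let $\gamma_p$ be its supremum over all networks of all widths.

### 3.2 The Single-Neuron Certificate

Define the *utility* of a neuron by
$$\Phi_0(\theta)=\mathbb E_{a,b}\big[(u(a)+v(b))_+\,w^\circ(a+b)\big]=\tfrac12\,\mathbb E_{a,b}\big[|u(a)+v(b)|\,w^\circ(a+b)\big].$$
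The two forms agree because $a+b$ is independent of each operand. The average gap of a network is $\bar t=\frac p{p-1}\sum_j\Phi_0(\theta_j)$. Jensen's inequality gives $\mathcal L_1\ge\ell(\bar t)$, where $\ell(t)=\log(1+(p-1)e^{-t})$.

The symmetries
$$(a,b,c)\mapsto(ka+a',\ kb+b',\ kc+a'+b'),\qquad k\neq0,\tag{3.1}$$
preserve $\Phi_0$ and act transitively on the triples with $c\neq a+b$. The orbit of one neuron is therefore a network whose gaps are all equal. Hence
$$\gamma_p=\frac p{p-1}\max_{\|\theta\|=1}\Phi_0(\theta),\qquad \inf\mathcal J_\lambda=\min_{t\ge0}\Big\{\ell(t)+\frac{\lambda t}{\gamma_p}\Big\},\tag{3.2}$$
where the infimum is over all widths.

### 3.3 Two Results from Additive Combinatorics

**Pollard's theorem** (Pollard, 1974). Let $A,B\subset\mathbb Z_p$, and let $N(c)$ count the representations $c=a+b$ with $a\in A$ and $b\in B$. For integers $1\le j\le\min(|A|,|B|)$,
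$$\sum_c\min(j,N(c))\ge j\min(p,\ |A|+|B|-j).$$
Direct counting shows that equality holds for intervals.

**Freiman's theorem** (Nathanson, 1996, Theorem 2.11). Let $A\subset\mathbb Z_p$ satisfy $|A|\le p/35$ and $|A+A|\le2.4|A|-3$. Then $A$ lies in an arithmetic progression with at most $|A+A|-|A|+1$ terms.

## 4 Problem Setup and Main Result

All entries of $\Theta^0$ are independent $N(0,s^2)$ variables. At step $n$ we draw an array $\Xi^n$ of independent standard Gaussians and update every neuron by
$$\theta_j^{n+1}=\Pi_R\big(\theta_j^n-\eta\tau\,\nabla_{\theta_j}\mathcal L_\tau(\Theta^n+\Xi^n)\big).\tag{4.1}$$
Here $\Pi_R$ is the projection onto the ball of radius $R$. The gradient exists almost surely. Both layers are updated together with the same step size, and the algorithm knows nothing about the group. By homogeneity, a large $\tau$ is equivalent to temperature one with smaller weights.

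To describe the outcome, put
$$\beta=\arctan\sqrt{3/2},\qquad \omega=\frac2\pi(\sqrt6+\beta),\qquad \gamma_*=\frac1{\sqrt2\,\pi\omega}\approx0.1060 .$$
The *clipped sine* is
$$u_*(x)=\sin\Big(\operatorname{clip}_{[-\beta,\beta]}\big(\omega(\tfrac\pi2-|x|)\big)\Big),\qquad|x|\le\pi .$$
For a function $u$ on $\mathbb Z_p$ or $\mathbb T$, let $d_u(z)=\mathbb E_x|u(x)-u(x-z)|$. Set $d_*=d_{u_*}$ and $w_*=\sqrt2\,\|u_*\|\,d_*^\circ/\|d_*^\circ\|$.

Let $\mathcal U$ be the set of functions on $\mathbb T$ that have the same distribution as $u_*$ and whose superlevel sets are arcs. These are the translated and sheared copies of $u_*$. They all satisfy $d_U=d_*$, so the margin cannot distinguish them. A neuron $\theta$ is *$\varepsilon$-circular* if it lies within $\varepsilon\|\theta\|$ of a positive multiple of
$$\Big(U\big(\tfrac{2\pi ka}p\big),\ -U\big(\psi-\tfrac{2\pi kb}p\big),\ w_*\big(\tfrac{2\pi kc}p-\psi\big)\Big)\tag{4.2}$$
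for some $U\in\mathcal U$, $k\ne0$ and $\psi\in\mathbb T$. When $U$ is a translate of $u_*$, the third component peaks at the sum of the phases of the first two.

**Theorem 4.1 (Training finds a nearly optimal network).** There is an absolute integer $C_0$ with the following property. Fix $\varepsilon\in(0,1)$ and $R\ge R_0(\varepsilon)$, and let $p\ge p_0(\varepsilon,R)$ be prime. Take
$$s=p^{-C_0},\qquad \eta=s^{20},\qquad N=s^{-22},\qquad\tau\ge s^{-20},\qquad C_0\,\varepsilon^{-2}\log p\le m\le p^2 .$$
With probability at least $1-1/p$, the network $\Theta=\Theta^N$ satisfies the following.

1. Every neuron has norm at least $R-1$ and is $\varepsilon$-circular.
2. Every gap equals $(1\pm\varepsilon/2)\,\gamma_p\|\Theta\|^2$. In particular, $\gamma(\Theta)\ge(1-\varepsilon)\gamma_p$.
3. For every $\lambda>0$, we have $\min_{\alpha\ge0}\mathcal J_\lambda(\alpha\Theta)\le(1+\varepsilon)\inf\mathcal J_\lambda$.

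The exponent of the running time does not depend on $\varepsilon$. The minimization in part 3 is convex in the single variable $\alpha^2$. We keep these parameter values for the rest of the paper.

## 5 A Staged Theory of Training

Training passes through three stages. A neuron selects a frequency while it is much smaller than the noise. It develops its waveform as it outgrows the noise. It then reaches the constraint and stays nearly optimal there.

### 5.1 Reduction to One Neuron

Consider the single-neuron chain
$$\theta^{n+1}=\Pi_R\big(\theta^n+\eta\nabla\Phi_0(\theta^n+\xi^n)\big),\tag{5.1}$$
with the same initialization and noise distribution as in (4.1).

**Proposition 5.1 (Decoupling).** The run (4.1) can be coupled with $m$ independent copies of (5.1) so that, with probability at least $1-p^{-2}$, corresponding weights at step $N$ differ by at most $s$.

*Proof idea.* A pathwise comparison would lose an exponential factor. We absorb the interaction into a small shift of the noise instead; see Appendix A.2.

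The mean gradient in (5.1) is the gradient of
$$\Phi(\theta)=\mathbb E_{a,b}\big[S(u(a)+v(b))\,w^\circ(a+b)\big],\qquad S(h)=\tfrac12\mathbb E|h+G|,\quad G\sim N(0,2).$$
If $g$ is the density of $G$, then $S''=g$, $|S'|\le\frac12$ and $S(h)=hS'(h)+2g(h)$. We use the same formulas for $\Phi_0$ and $\Phi$ on $\mathbb T$. A *perturbed trajectory* is a locally Lipschitz path $X$ of neurons on $\mathbb Z_p$ with $\|\dot X-\nabla\Phi(X)\|\le s^6$ almost everywhere.

### 5.2 Selection of a Frequency

Near the origin, $\Phi$ is close to the cubic form $P(\theta)=g(0)\,\mathbb E[u(a)v(b)w^\circ(a+b)]$. On $\mathbb T$, let $\mathcal M$ be the torus of unit neurons
$$\sqrt{2/3}\,\big(\cos(\cdot+\phi),\ \cos(\cdot+\phi'),\ \cos(\cdot+\phi+\phi')\big).$$
Let $\mathcal M_k$ be the torus on $\mathbb Z_p$ obtained by evaluating these functions at the points $2\pi ka/p$.

**Proposition 5.2 (One frequency wins).** With probability at least $1-Cp^{-5}$ over the initialization, there is $k\neq0$ with the following property. Every perturbed trajectory from $\theta^0$ reaches, by time $C\sqrt p/s$, a point $X$ with
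$$s\le\|X\|\le\sqrt s,\qquad \operatorname{dist}\big(X/\|X\|,\mathcal M_k\big)\le C/p .$$

*Proof idea.* Under $P$, each frequency blows up in finite time, and the blow-up times are polynomially separated; see Appendix A.3.

### 5.3 From the Cosine to the Clipped Sine

**Theorem 5.3 (Convergence of the waveform).** There is an absolute $r_1>0$ with the following property. Let $Y$ solve $\dot Y=\nabla\Phi(Y)$ on $\mathbb T$, with
$$Y(0)=r_0\sqrt{2/3}\,(\cos,-\cos,-\cos),\qquad 0<r_0\le r_1 .$$
The components of $Y$ remain even and monotone on $[0,\pi]$. The radius $r=\|Y\|$ satisfies $\dot r\ge c\min(r,r^2)$, and $\|Y\|_\infty\le Cr$. As $r\to\infty$, uniformly in $r_0$,
$$\frac{\Phi(Y)}{r^2}\to\gamma_*,\qquad \frac Yr\to\frac{(u_*,-u_*,w_*)}{\|(u_*,-u_*,w_*)\|}\quad\text{in }L^2 .$$

*Proof idea.* The flow preserves monotonicity and a positive-definiteness condition. The latter makes $\Phi/r^2$ nondecreasing, so the direction becomes nearly stationary. The difficulty is that a limiting profile can have flat pieces, on which the limiting ReLU derivative is undetermined. We show that the limiting classifier profile is convex up to sign. This bounds the force at the edge of any flat piece and leaves only one possible profile. Appendices B.1–B.3 give the proof.

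For $k\ne0$ and phases $\phi,\phi'$, define the sampling map
$$\Sigma(u,v,w)=\Big(u\big(\tfrac{2\pi ka}p+\phi\big),\ v\big(\tfrac{2\pi kb}p+\phi'\big),\ w\big(\tfrac{2\pi kc}p+\phi+\phi'\big)\Big).$$

**Proposition 5.4 (Transfer to $\mathbb Z_p$).** Fix $L\ge1$. Let $X$ be a perturbed trajectory starting at a point as in Proposition 5.2, and let $Y$ be the solution of Theorem 5.3 with $r_0=\|X(0)\|$. Then $X$ reaches norm $L$ within time $C/s+C_L$. There is a sampling map $\Sigma$ such that, until then and whenever $\|X(t)\|\ge1$, some $t'$ satisfies
$$\|X(t)-\Sigma Y(t')\|=o(1),\qquad \|Y(t')\|=\|X(t)\|+o(1),\qquad \Phi(X(t))=\Phi(Y(t'))+o(1).$$
The errors tend to zero uniformly as $p\to\infty$.

*Proof idea.* We compare directions at equal radii, which removes the instability of the blow-up time; see Appendix B.4.

### 5.4 Motion along the Constraint

**Theorem 5.5 (Outcome for one neuron).** Fix $\delta>0$ and $R\ge R_1(\delta)$. For large $p$, with probability at least $1-p^{-4}$, the chain (5.1) satisfies
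$$\|\theta^N\|\ge R-s,\qquad \Phi_0(\theta^N)\ge(\gamma_*-\delta)R^2,\qquad \|\theta^N\|_\infty\le CR .\tag{5.2}$$

*Proof idea.* The neuron meets the constraint close to a clipped sine. Afterwards its utility is monotone up to a negligible error; see Appendix B.5.

## 6 Optimality Analysis: Circles versus the Simplex

### 6.1 No Neuron Does Better

The dynamics produces the value $\gamma_*$ within a class of monotone profiles. The next result certifies that value against all neurons.

**Theorem 6.1 (Certificate and stability).** As $p\to\infty$ through the primes, $\gamma_p\to\gamma_*$. For each $\varepsilon>0$ there is $\delta>0$ such that, for all large $p$, every nonzero neuron with $\Phi_0(\theta)\ge(\gamma_*-\delta)\|\theta\|^2$ is $\varepsilon$-circular.

*Proof idea.* Pollard's theorem replaces each level set of an embedding by an arc. Near equality, the shifts that barely change the embedding form a set of small doubling, and Freiman's theorem identifies the frequency; see Appendix C.1. Appendix C.2 then completes the proof of Theorem 4.1.

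### 6.2 The Structure Survives Further Training

**Theorem 6.2 (Persistence).** For each $\varepsilon'>0$ there is $\varepsilon>0$ such that the following holds for large $p$ and $0<\lambda\le\gamma_p/2$. If $\mathcal J_\lambda(\Theta)\le(1+\varepsilon)\inf\mathcal J_\lambda$, then $\varepsilon'$-circular neurons carry at least a fraction $1-\varepsilon'$ of $\|\Theta\|^2$.

*Proof idea.* A nearly optimal objective forces a nearly optimal average utility; see Appendix C.3.

After the rescaling in Theorem 4.1, one may therefore drop the noise and the constraint and continue with any method that does not increase $\mathcal J_\lambda$, such as gradient flow. The network remains nearly optimal and nearly circular for all time.

### 6.3 One Plane Is Not Enough

**Proposition 6.3 (Rank).** If $\gamma(\Theta)=\gamma>0$ and the classifier matrix $(w_j(c))$ has rank $d$, then $p/2\le(1+4/\gamma)^d$.

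*Proof idea.* The classifier vectors form a packing; see Appendix C.4.

Thus the width in Theorem 4.1 has the optimal order in $p$, and a rank-two classifier has normalized margin $O(p^{-1/2})$. Part 2 of the theorem says that the centred logits are entrywise close to a multiple of $\mathbf 1[c=a+b]-1/p$, the Gram matrix of a simplex. This does not contradict the comparison of Tan et al. (2026), which fixes the logit scale and penalizes a Schatten norm of the classifier alone.

**Example 6.4 (Three waveforms).** With the best classifier, a neuron $(u,-u,w)$ on $\mathbb T$ with even $u$ has normalized utility $\|d_u^\circ\|/(4\sqrt2\|u\|)$. This is about $0.0980$ for a cosine, $0.1021$ for a square wave and $0.1060$ for $u_*$. The clipped sine is flat on about $73\%$ of its period. Its third and fifth harmonics have relative sizes $0.27$ and $0.10$, against $0.33$ and $0.20$ for a square wave. Swaroop (2026) measures $0.22$ and $0.07$, with a different optimizer.

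## 7 Conclusion and Discussion

Gradient descent with weight noise solves the ReLU margin problem for modular addition to any fixed accuracy in polynomial time. The Fourier structure of the task selects one phase for each neuron, and the kink determines the waveform along that phase.

**Broader implications.** The circle and the simplex describe different levels of the same network. Independent circular neurons average to simplex logits, and logarithmically many suffice. Fourier purity is also too strict a test of circularity for ReLU, since the optimal waveform has substantial harmonics.

**Limitations and outlook.** We train on the full table, so the theorem does not address delayed generalization. The initialization is polynomially smaller than the noise, and features are learned while the logits are small. The exponent $C_0$ is not optimized, and $R_0$ and $p_0$ come from compactness arguments. Noiseless ReLU training, composite moduli and training on part of the table are not covered.

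## A Proofs for the Selection of a Frequency

### A.1 Estimates Independent of the Dimension

**Lemma A.1.** On $\mathbb Z_p$ or $\mathbb T$, the following hold on the ball $\|\theta\|\le r$.

(a) $\|\nabla\Phi\|_\infty\le C\min(r,r^2)$, and $\nabla\Phi$ is $Cr$-Lipschitz.

(b) $\nabla(\Phi-P)$ vanishes at $0$ and is $Cr^2$-Lipschitz.

(c) $|\Phi-\Phi_0|\le r$, and
$$\langle\nabla\Phi,\theta\rangle-2\Phi=-2\,\mathbb E\big[g(u(a)+v(b))\,w^\circ(a+b)\big]\in[-r,r].\tag{A.1}$$

*Proof.* Functions of $a$ alone or of $b$ alone are orthogonal to $w^\circ(a+b)$. Hence $\Phi=\mathbb E[K(u(a),v(b))\,w^\circ(a+b)]$, where
$$K(h,h')=S(h+h')-S(h)-S(h')+S(0).$$
Let subscripts denote partial derivatives. We have $|K|\le C\min(|h|,|hh'|)$ and $|K_1|\le C\min(1,|h'|)$, and all second derivatives of $K$ are bounded. The remainder $\tilde K=K-g(0)hh'$ satisfies
$$|\tilde K_{11}|\le C|h'|,\qquad|\tilde K_{12}|\le C(|h|+|h'|),\qquad|\tilde K_1|\le C|h'|(|h|+|h'|).$$
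The same bounds hold with the variables exchanged.

The supremum bound in (a) follows from Cauchy–Schwarz. For the Lipschitz bounds, estimate each term of the second variation by
$$\mathbb E|f_1(a)f_2(b)f_3(a+b)|\le\|f_1\|_{L^1}\|f_2\|\,\|f_3\|,$$
or by the same inequality with $f_1$ and $f_2$ exchanged. Part (c) follows from $0\le S(h)-|h|/2\le1$, the identity $hS'=S-2g$, and $2g\le1$. ∎

### A.2 Proof of Proposition 5.1

Let $\mathcal E$ be the event that $\|\xi_j^n\|\le2$ for all $j$ and $n$. Its complement has probability at most $Nme^{-cp}$. On $\mathcal E$, every logit of $\Theta^n+\Xi^n$ is $O_R(p^3)$, so every softmax probability is $(1+O_R(p^3/\tau))/p$. Exactly uniform probabilities would give the gradient of $\Phi_0$. Therefore
$$\big\|\tau\nabla_{\theta_j}\mathcal L_\tau(\Theta^n+\Xi^n)+\nabla\Phi_0(\theta^n_j+\xi^n_j)\big\|\le p^4/\tau .$$

Define $\tilde\theta_j^0=\theta^0_j$ and
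$$\tilde\theta_j^{n+1}=\Pi_R\big(\tilde\theta_j^n+\eta\nabla\Phi_0(\theta_j^n+\xi_j^n)\big).$$
The gradient here is evaluated along the original run. Since $\Pi_R$ is nonexpansive, on $\mathcal E$ we have $\|\theta_j^n-\tilde\theta_j^n\|\le N\eta p^4/\tau\le s^{17}$.

Let $\Delta_j^n=\theta_j^n-\tilde\theta_j^n$ if this difference has norm at most $s^{17}$, and let $\Delta^n_j=0$ otherwise. Put $\tilde\xi_j^n=\xi_j^n+\Delta_j^n$. On $\mathcal E$, each $\tilde\theta_j$ is exactly the chain (5.1) driven by $\tilde\xi_j$.

Each shift is determined by $\Theta^0$ and the earlier $\xi$, or equivalently by $\Theta^0$ and the earlier $\tilde\xi$. By the chain rule, the relative entropy of the law of $(\Theta^0,\tilde\xi)$ with respect to that of $(\Theta^0,\xi)$ is at most $\frac12Nmp\,s^{34}\le s^{11}$. Pinsker's inequality and a maximal coupling finish the proof, since $\|\cdot\|_\infty\le\sqrt p\,\|\cdot\|$. ∎

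### A.3 Proof of Proposition 5.2

**Step 1: one frequency.** For $1\le k<p/2$, the blocks $\zeta_k=\sqrt2(\hat u(k),\hat v(k),\hat w(k))\in\mathbb C^3$ are orthonormal coordinates. In these coordinates,
$$P=\kappa\sum_k\operatorname{Re}\Gamma(\zeta_k),\qquad \Gamma(\zeta)=\zeta^1\zeta^2\overline{\zeta^3},\qquad \kappa=g(0)/\sqrt2 .$$
Under the gradient flow of $P$, the means are constant and each block solves
$$\dot\zeta^1=\kappa\,\overline{\zeta^2}\zeta^3,\qquad\dot\zeta^2=\kappa\,\overline{\zeta^1}\zeta^3,\qquad\dot\zeta^3=\kappa\,\zeta^1\zeta^2 .$$
The differences $|\zeta^i|^2-|\zeta^j|^2$ are conserved. Moreover, $\dot\Gamma=\kappa\sum_{i<j}|\zeta^i\zeta^j|^2$ is real and at least $3\kappa|\Gamma|^{4/3}$. Thus $\operatorname{Im}\Gamma$ is conserved, $\operatorname{Re}\Gamma$ increases, and the block blows up at a time $T\le C|\operatorname{Im}\Gamma|^{-1/3}$.

Suppose $M=|\zeta(t)|/|\zeta(0)|$ exceeds a large constant. Then the three moduli agree up to a relative error $O(M^{-2})$, so $|\Gamma|\asymp|\zeta(t)|^3$. Since $|\operatorname{Im}\Gamma|\le|\zeta(0)|^3$ and $\operatorname{Re}\Gamma\ge-|\zeta(0)|^3$, the argument of $\Gamma$ is $O(M^{-3})$. The direction of $\zeta$ is therefore within $CM^{-2}$ of its torus, and $\frac d{dt}|\zeta|\ge c|\zeta|^2$. Together with the general bound $\frac d{dt}|\zeta|\le C|\zeta|^2$, this gives
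$$\frac c{T-t}\le|\zeta(t)|\le C|\zeta(0)|+\frac C{T-t}.\tag{A.2}$$

**Step 2: the race.** Let $Z$ be the gradient flow of $P$ from $\theta^0/s$. Its initial blocks are independent $N(0,I_6/p)$ vectors. Let $T_l$ be their blow-up times, and let $T_k$ be the smallest.

By homogeneity, $T(\zeta)=T(\zeta/|\zeta|)/|\zeta|$. The radius of a Gaussian vector is independent of its direction, so $\log T_l$ has a bounded density. Also, each block has $|\operatorname{Im}\Gamma|\ge p^{-3/2}$ with probability bounded below. With probability $1-Cp^{-5}$ we therefore have
$$\|Z(0)\|\le2,\quad \max_l|\zeta_l(0)|\le\frac{\log p}{\sqrt p},\quad1\le T_k\le C\sqrt p,\quad T_l\ge(1+p^{-7})T_k\ \ (l\neq k).$$
By (A.2), everything outside block $k$ has total norm at most $p^8$ before time $T_k$. Let $t_1$ be the first time at which $\|Z\|=p^9$. The direction of $Z(t_1)$ is within $C/p$ of $\mathcal M_k$, and $T_k-t_1\ge cp^{-9}$.

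**Step 3: the perturbation.** Put $D(t)=\|X(t/s)/s-Z(t)\|$. The Hessian of $P$ is block diagonal, with norm at most $C\max_l|\zeta_l|$. While $D\le1/p$ and $t\le t_1$, Lemma A.1(b) and (A.2) give
$$\dot D\le C\Big(\frac{\log p}{\sqrt p}+\frac1{T_k-t}\Big)D+Csp^{27}.$$
The coefficient of $D$ has integral $O(\log p)$ on $[0,t_1]$, so $D\le sp^{C}$. This is below $1/p$ once $C_0$ is large. The point $X(t_1/s)$ has the required properties. ∎

## B Proofs for the Waveform

Call a function on $\mathbb T$ *bell-shaped* if it is even and nonincreasing on $[0,\pi]$. The convolution of two centred arcs is bell-shaped. By the layer-cake formula, so is the convolution of any two bounded bell-shaped functions. A *plateau* of a monotone function is a maximal open interval on which it is constant.

### B.1 Identifying the Clipped Sine

For $u\in L^2(0,\pi/2)$, let $F_u$ solve $-F''=u$ with $F(0)=F(\pi/2)=0$.

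**Lemma B.1.** Let $u$ be positive and nonincreasing on $(0,\pi/2)$, let $F=F_u$, and let $\nu>0$. Assume:

(a) $\int(F-\nu u)\,\varphi(u)=0$ for every bounded Borel function $\varphi$;

(b) $\nu h\le F(x_2)$ for every plateau $(x_1,x_2)$ with value $h$.

Then $\nu=\omega^{-2}$, and $u$ is a multiple of $u_*$.

*Proof.* The function $F$ is strictly concave and $C^1$. Take a plateau $(x_1,x_2)$ with value $h$. By (a), the mean of $F$ on it is $\nu h$. This mean exceeds the smaller endpoint value, so (b) gives $F(x_1)<\nu h\le F(x_2)$. By concavity, $F<\nu h\le\nu u$ on $(0,x_1)$. But (a) with $\varphi=\mathbf 1_{(h,\infty)}$ gives $\int_0^{x_1}(F-\nu u)=0$. Hence $x_1=0$, and there is at most one plateau.

Outside it $u$ is injective, so (a) gives $F=\nu u$ there almost everywhere. Since $F(0)=0$ and $u(0+)>0$, a plateau $(0,x_2)$ does exist. By (b), $x_2<\pi/2$. Monotonicity of $u$ gives $\nu h\ge F(x_2)$, so equality holds.

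On $[0,x_2]$, write $F=Bx-hx^2/2$. Its mean equals its value at $x_2$, which forces $B=2hx_2/3$. Thus
$$F(x_2)=hx_2^2/6=\nu h,\qquad F'(x_2)=-hx_2/3,\qquad x_2=\sqrt{6\nu}.$$
On $[x_2,\pi/2]$, the function $F$ is a multiple of $\sin((\pi/2-x)/\sqrt\nu)$. It is nonincreasing there, so the angle $(\pi/2-x_2)/\sqrt\nu$ is at most $\pi/2$. Matching $F'/F$ at $x_2$ shows that the tangent of this angle is $x_2/(2\sqrt\nu)=\sqrt{3/2}$. The angle is therefore $\beta$, and $\pi/(2\sqrt\nu)=\sqrt6+\beta$. ∎

For bell-shaped $U$ and $0\le z\le\pi$, we have $U(x)\ge U(x-z)$ on $[z/2-\pi,z/2]$, and the reverse inequality on the other half of the circle. Integration gives
$$d_U(z)=\frac4\pi\int_0^{z/2}U^{\rm a}(x)\,dx,\qquad U^{\rm a}(x)=\frac{U(x)-U(x+\pi)}2 .\tag{B.1}$$

**Lemma B.2.** Every bell-shaped $U\in L^2(\mathbb T)$ satisfies $\|d_U^\circ\|\le4\sqrt2\,\gamma_*\|U\|$. Any sequence of such functions with norm $\|u_*\|$ that approaches equality converges to $u_*$ in $L^2$.

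*Proof.* The map $U\mapsto U^{\rm a}$ is an orthogonal projection, and $u=U^{\rm a}$ is nonnegative and nonincreasing on $(0,\pi/2)$. By (B.1), $d_U^\circ(2x)=-\frac4\pi F_u'(x)$. If $u\ne0$, it follows that
$$\frac{\|d_U^\circ\|^2}{\|U^{\rm a}\|^2}=\frac{16}{\pi^2}\cdot\frac{\int uF_u}{\int u^2}.$$
The operator $u\mapsto F_u$ is compact, and the cone of nonnegative nonincreasing functions is weakly closed. The last quotient therefore attains a maximum $\nu$ on this cone, say at $u$.

Perturb $u$ by $\pm t\varphi(u)$, where $\varphi$ is bounded and Lipschitz with $\varphi(0)=0$. This gives the identity in Lemma B.1(a) for such $\varphi$, and hence for all bounded Borel $\varphi$ with $\varphi(0)=0$. Perturbing by $t\mathbf 1_{(0,x)}$ with $t>0$ gives
$$I(x):=\int_0^x(F_u-\nu u)\le0 .$$
If $u$ vanished on a final plateau $(x_0,\pi/2)$, then $I(x_0)=0$ and $I(\pi/2)>0$, which is impossible. So $u>0$. The function $I$ vanishes at the right end of every plateau, so its left derivative there is nonnegative. This is condition (b).

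Lemma B.1 now gives $\nu=\omega^{-2}$ and $u\propto u_*$. Since $4/(\pi\omega)=4\sqrt2\gamma_*$, the inequality follows, with equality only for multiples of $u_*$.

By compactness of the linear map in (B.1), any weak limit of an extremizing sequence is an extremizer with the same norm. The convergence is therefore strong. ∎

### B.2 Angular Motion near the Origin

**Lemma B.3.** Work on $\mathbb T$ with the torus $\mathcal M$, or on $\mathbb Z_p$ with a torus $\mathcal M_k$. Suppose $\|\dot X-\nabla\Phi(X)\|\le\epsilon\|X\|^2$. Let $r=\|X\|$ and $\Omega=X/r$, and let $D$ be the distance from $\Omega$ to the torus. While $r,\epsilon,D$ are below an absolute constant, we have $\dot r\asymp r^2$, $\Phi(X)\asymp r^3$ and
$$\frac{dD}{d\log r}\le-\frac D2+C(r+\epsilon).\tag{B.2}$$
Let $\Delta$ be the distance between the directions of two such paths at equal radii. While $\Delta$ is also below an absolute constant,
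$$\frac{d\Delta}{d\log r}\le C(\Delta+D+r)\Delta+C\epsilon .\tag{B.3}$$

*Proof.* On the torus, $P$ is a positive absolute constant. Lemma A.1(b) then gives the first two claims. Next,
$$\frac{d\Omega}{d\log r}=\frac{\dot X}{\langle\dot X,\Omega\rangle}-\Omega=\nabla\Psi(\Omega)+E_r(\Omega)+O(\epsilon),\qquad\Psi=\tfrac13\log P-\tfrac12\|\cdot\|^2 .$$
By Lemma A.1(b), the field $E_r$ has size and Lipschitz constant $O(r)$.

The torus consists of critical points of $\Psi$. Within its Fourier block,
$$\Psi=\sum_{i=1}^3\big(\tfrac13\log|\zeta^i|-\tfrac12|\zeta^i|^2\big)+\tfrac13\log\cos\arg\Gamma+\text{const}.$$
The Hessian on the torus therefore has eigenvalue $0$ along the torus, $-2$ in the moduli and $-3$ in the remaining phase. It has eigenvalue $-1$ outside the block. The third derivatives of $\Psi$ are bounded near the torus by an absolute constant.

Pairing the equation with the displacement of $\Omega$ from the nearest point of the torus gives (B.2). On the segment between the two directions, the Hessian is at most $C(D+\Delta)$ times the identity. This gives (B.3). ∎

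Fix a small absolute $r_1$. By (B.2), a path that starts with $D\le C\epsilon$, for $\epsilon$ small, satisfies $D\le C(r+\epsilon)$ until $r=r_1$.

### B.3 Proof of Theorem 5.3

**Step 1: an invariant cone.** The field $\nabla\Phi$ is locally Lipschitz on $C(\mathbb T)^3$ and grows at most linearly, so the solution exists for all time. Let $\mathcal K$ consist of the continuous triples $(u,-u,-q)$ such that:

- $u$ and $q$ are bell-shaped;
- $u(x+\pi)=-u(x)$;
- $q$ has mean zero and nonnegative Fourier coefficients.

This is a closed cone containing $Y(0)$. At a point of $\mathcal K$, the field has the form $(\dot u,-\dot u,-\dot q)$, where
$$\dot u(x)=V(x,u(x)),\qquad V(x,h)=\mathbb E_y\big[S'(u(y)-h)\,q(x-y)\big],\tag{B.4}$$
$$\dot q(z)=-\big[\mathbb E_xS(u(x)-u(x-z))\big]^\circ=\Big[\iint g(h-h')\,(\mathbf 1_{u>h}*\mathbf 1_{u>h'})(z)\,dh\,dh'\Big]^\circ .\tag{B.5}$$
The integrals run over the range of $u$. The last identity holds because the mixed derivative of $-S(h-h')$ is $g(h-h')$.

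Since $g\ge0$, formula (B.5) shows that $\dot q$ is bell-shaped. Since $g$ is positive definite, it also shows that $\dot q$ has nonnegative Fourier coefficients.

Changes of variables in (B.4) show that $\dot u$ is even and that $\dot u(x+\pi)=-\dot u(x)$. For fixed $h$, the function $V(\cdot,h)$ is a convolution of bell-shaped functions and so is bell-shaped. For small $t>0$, the map $h\mapsto h+tV(x,h)$ is increasing. Hence $u+t\dot u$ is bell-shaped. Small Euler steps thus preserve $\mathcal K$, and so does the flow.

**Step 2: a monotone quotient.** On $\mathcal K$, identity (A.1) reads
$$\langle\nabla\Phi,Y\rangle-2\Phi=2\,\mathbb E_{x,y}\big[g(u(x)-u(y))\,q(x-y)\big]\ge0,$$
because a product of positive definite kernels is positive definite. Put $\rho=\Phi/r^2$, and let $\nabla^\perp\Phi$ be the part of the gradient orthogonal to $Y$. While $\Phi\ge0$,
$$\dot\rho=\frac{\|\nabla\Phi\|^2}{r^2}-\frac{2\Phi\,\langle\nabla\Phi,Y\rangle}{r^4}\ge\frac{\|\nabla^\perp\Phi\|^2}{r^2},\qquad\dot r\ge2\rho r.\tag{B.6}$$
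By Lemma B.3 with $\epsilon=0$, we have $\dot r\ge cr^2$ up to radius $r_1$, and $\rho\ge cr_1$ at that radius. By (B.6), $\rho\ge c$ and $\dot r\ge cr$ afterwards. Lemma A.1(a) now gives $\|\dot Y\|_\infty\le C\dot r$, so $\|Y\|_\infty\le Cr$.

**Step 3: a limiting profile.** Suppose that $\rho\le\gamma_*-\epsilon$ at radii $R_n\to\infty$, along solutions with possibly different $r_0$. Since $\dot r\le Cr$, the passage from radius $\sqrt{R_n}$ to radius $R_n$ takes time at least $c\log R_n$. By (B.6), these passages contain states
$$Y_n=L_n(u_n,-u_n,-q_n),\qquad L_n=\|Y_n\|\to\infty,$$
at which $\|\nabla^\perp\Phi\|=o(L_n)$. By (A.1), along a subsequence,
$$\|\nabla\Phi(Y_n)-\mu Y_n\|=o(L_n)\quad\text{for some }\ 0<\mu\le2\gamma_*-2\epsilon.\tag{B.7}$$
The functions $u_n,q_n$ are uniformly bounded and bell-shaped. By Helly's theorem, we may assume that they converge pointwise and in $L^2$ to functions $u,q$ with $2\|u\|^2+\|q\|^2=1$.

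Equation (B.5) gives $\mu q=-\frac12d_u^\circ$. In particular $u\ne0$. By (B.1),
$$q'(z)=-\frac{u(z/2)}{\pi\mu}\quad\text{for almost every }z\in(0,\pi).$$
Thus $q$ is **convex** and nonincreasing on $[0,\pi]$. Its primitive $Q(z)=\int_0^zq$ is concave, vanishes at $0$ and $\pi$, and is positive in between. Define
$$A(x,y)=\frac1{2\pi}\int_{x-y}^{x+y}q,\qquad\nu=\frac{\pi^2\mu^2}2 .$$
Differentiating twice shows that
$$A(x,x)=\frac{Q(2x)}{2\pi}=\frac\mu\nu F_u(x)\qquad(0\le x\le\pi/2).\tag{B.8}$$

**Step 4: the force on a plateau.** By (B.4) and (B.7), the functions
$$V_n(x)=\mathbb E_y\big[S'\big(L_n(u_n(y)-u_n(x))\big)\,q_n(x-y)\big]$$
converge to $\mu u(x)$ in $L^2$. Along a subsequence they converge almost everywhere.

Since $q_n$ has mean zero, we may replace $S'$ here by $S'+\frac12$. As a function of $y$, this weight is bell-shaped with values in $[0,1]$. It tends to $1$ where $u(y)>u(x)$ and to $0$ where $u(y)<u(x)$.

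Let $(x_1,x_2)\subset(0,\pi)$ be a plateau of $u$ with value $h$, and let $x$ lie in it. Any Helly limit of the weights is a probability mixture of the indicators of the arcs $[-y,y]$ with $x_1\le y\le x_2$. Therefore
$$\min_{x_1\le y\le x_2}A(x,y)\ \le\ \mu h\ \le\ \max_{x_1\le y\le x_2}A(x,y).\tag{B.9}$$
This holds for almost every $x$ in the plateau, and by continuity for all $x\in[x_1,x_2]$.

**Step 5: identification.** We check the hypotheses of Lemma B.1.

*Positivity.* Suppose $u$ has a plateau $(x_1,\pi-x_1)$ with value $0$. Then $0<x_1<\pi/2$. For $x_1\le y\le\pi-x_1$,
$$2\pi A(x_1,y)=Q(y+x_1)+Q(y-x_1)>0 .$$
This contradicts (B.9) at $x=x_1$. Hence $u>0$ on $(0,\pi/2)$.

*Condition (b).* A plateau with value $h>0$ has $x_2\le\pi/2$. By convexity of $q$, the derivative
$$2\pi\,\partial_yA(x_2,y)=q(x_2+y)+q(x_2-y)$$
is nondecreasing on $[0,x_2]$. So $A(x_2,\cdot)$ is convex there, with endpoint values $0$ and $A(x_2,x_2)\ge0$. Now (B.9) at $x=x_2$ gives $\mu h\le A(x_2,x_2)$. By (B.8), $\nu h\le F_u(x_2)$.

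*Condition (a).* Let $\varphi$ be a bounded Borel function that vanishes on $(-\infty,0]$. Since $S'$ is odd and $q_n$ is even,
$$\mathbb E[\varphi(u)V_n]=\tfrac12\,\mathbb E_{x,y}\Big[\big(\varphi(u(x))-\varphi(u(y))\big)\,S'\big(L_n(u_n(y)-u_n(x))\big)\,q_n(x-y)\Big].$$
Pairs with $u(x)=u(y)$ contribute nothing. For all other pairs, the middle factor tends to $\frac12\operatorname{sgn}(|x|-|y|)$. Passing to the limit and undoing the symmetrization gives
$$\mu\,\mathbb E[\varphi(u)\,u]=\mathbb E_x\big[\varphi(u(x))\,A(|x|,|x|)\big].$$
By (B.8), this is condition (a).

Lemma B.1 gives $\nu=\omega^{-2}$, that is, $\mu=2\gamma_*$. This contradicts (B.7). Hence $\liminf\rho\ge\gamma_*$ as $r\to\infty$, uniformly in $r_0$.

**Step 6: convergence.** On $\mathcal K$, Lemma B.2 gives
$$\Phi_0=-\tfrac12\langle d_u^\circ,q\rangle\le\tfrac12\|d_u^\circ\|\,\|q\|\le2\sqrt2\,\gamma_*\|u\|\,\|q\|\le\gamma_*r^2 .$$
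Since $|\Phi-\Phi_0|\le r$, we get $\rho\to\gamma_*$, and all three inequalities approach equality. The second part of Lemma B.2 identifies the limiting direction of $u$. The other two inequalities identify $q$. ∎

### B.4 Proof of Proposition 5.4

Choose $\Sigma$ so that $\|X(0)-\Sigma Y(0)\|\le Cr_0/p$. Note that $\|\Sigma Y(0)\|=r_0$.

By Theorem 5.3, each component of $Y$ has supremum and total variation $O(r)$, where $r=\|Y\|$. Write $\nabla\Phi$ using the kernel $K$ of Lemma A.1. Each integrand then has total variation $O(r^2)$. The mean of a function over any translate of the $p$-point grid differs from its integral by at most its total variation divided by $p$. Consequently,
$$\|\Sigma Y\|=r\big(1+O(1/p)\big),\qquad\Big\|\frac d{dt}\Sigma Y-\nabla\Phi(\Sigma Y)\Big\|\le\frac{Cr^2}p,\qquad|\Phi(\Sigma Y)-\Phi(Y)|\le\frac{Cr^3}p .$$

Both $X$ and $\Sigma Y$ thus satisfy Lemma B.3 with $\epsilon=C/p$. They reach radius $r_1$ within time $C/r_0\le C/s$, with $D\le C(r+1/p)$ along the way.

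Apply (B.3) for as long as $\Delta\le p^{-1/2}$. The variable $\log r$ ranges over an interval of length $O(\log p)$, and $\int r\,d\log r\le r_1$. The coefficient of $\Delta$ therefore has bounded integral, and $\Delta\le C(\log p)/p$. This closes the bootstrap, so the two paths are $o(1)$ apart at radius $r_1$.

From there, $Y$ reaches radius $L+1$ in time $C_L$. Gronwall's inequality and Lemma A.1(a) keep the two paths $o(1)$ apart during this time. ∎

### B.5 Proof of Theorem 5.5

We may assume $\delta\le1/100$ and $R\ge100$.

**Step 1: removing the martingale.** Let $G^n=\nabla\Phi_0(\theta^n+\xi^n)$ and $M^n=\eta\sum_{i<n}(G^i-\nabla\Phi(\theta^i))$. We have $\|G^n\|\le C(R+\|\xi^n\|)$. Doob's inequality gives
$$\mathbb P\Big(\max_{n\le N}\|M^n\|>s^8\Big)\le C_RN\eta^2s^{-16}=C_Rs^2 .$$
Assume that this maximum is at most $s^8$, that all $\|\xi^n\|\le2$, and that the event of Proposition 5.2 holds. The total failure probability is at most $p^{-4}$.

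Write $\theta^n+\eta G^n=(1+\alpha_n)\theta^{n+1}$. Then $0\le\alpha_n\le C_R\eta$, and $\alpha_n>0$ only if $\|\theta^{n+1}\|=R$. The sequence $X^n=\theta^n-M^n$ satisfies $\|X^n\|\le R+s^8$ and
$$(1+\alpha_n)X^{n+1}=X^n+\eta\nabla\Phi(X^n)+\eta e^n,\qquad\|e^n\|\le s^7.\tag{B.10}$$

**Step 2: first contact.** Interpolate the $X^n$ linearly at times $n\eta$ up to the last iterate before any projection, and continue by the exact flow. This is a perturbed trajectory. By Propositions 5.2 and 5.4, it reaches norm $R+1$ before time $p/s$.

There is therefore a first projected iterate $n_1\le N/2$. The preceding iterate has norm $R+o(1)$ and is $o(1)$ away from $X^{n_1}$. For large $R$, Theorem 5.3 and Proposition 5.4 give
$$\Phi(X^{n_1})\ge(\gamma_*-\delta/4)R^2 .$$

**Step 3: later steps.** Put $H(X)=\Phi(RX/\|X\|)$. We show by induction that, for $n_1\le n\le N$,
$$\big|\|X^n\|-R\big|\le s^8,\qquad H(X^n)\ge H(X^{n_1})-(n-n_1)\eta s^6 .$$
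Since $N\eta s^6=s^4$, these bounds imply $\Phi(X^n)\ge(\gamma_*-\delta/2)R^2$. By (A.1), $\langle\nabla\Phi(X^n),X^n\rangle\ge R^2/10$. Pairing (B.10) with $X^n$ gives
$$(1+\alpha_n)\|X^{n+1}\|\ge(1+\eta/20)\|X^n\|.\tag{B.11}$$
If $\alpha_n=0$, the norm increases. Otherwise $\|X^{n+1}\|\ge R-s^8$. This proves the first bound at step $n+1$.

The function $H$ is invariant under scaling. Its gradient is $C_R$-Lipschitz near the sphere, and $\nabla H(X^n)=\nabla^\perp\Phi(X^n)+O_R(s^8)$. So (B.10) gives
$$H(X^{n+1})\ge H(X^n)+\eta\|\nabla^\perp\Phi(X^n)\|^2-C_R\,\eta s^7 .$$
This completes the induction. For $R\ge4/\delta$, Lemma A.1(c) yields the first two claims of (5.2).

**Step 4: bounded entries.** Let $\chi_n=\|X^n\|_\infty/\|X^n\|$, which is at most $\sqrt p$. By (B.10), (B.11) and Lemma A.1(a),
$$\chi_{n+1}\le\frac{\chi_n+C\eta}{1+\eta/20}\qquad(n\ge n_1).$$
Since $(N-n_1)\eta\ge s^{-2}/2$, we get $\chi_N\le C$. ∎

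## C Proofs for the Optimality Analysis

### C.1 Proof of Theorem 6.1

**Step 1: rearrangement.** Let $u$ be a function on $\mathbb Z_p$, and let $u^\sharp$ be the bell-shaped function on $\mathbb T$ with the same distribution. With $A_h=\{u>h\}$, we have $d_u=\int d_{\mathbf 1_{A_h}}\,dh$.

Apply Pollard's theorem to $A_h$ and $-A_h$. It says that their vector of representation counts is majorized by the corresponding vector for an interval of the same size. The same then holds for $d_{\mathbf 1_{A_h}}$, which is an affine function of these counts. For intervals, all these vectors are nondecreasing in $|c|$, so majorization survives integration in $h$. Hence $d_u$ is majorized by the vector $c\mapsto d_{u^\sharp}(2\pi c/p)$.

Let $\mathbf x$ and $\mathbf y$ be these two vectors, centred and sorted. Summation by parts gives $\|\mathbf x\|^2\le\langle\mathbf x,\mathbf y\rangle$, so
$$\|\mathbf x-\mathbf y\|^2\le\|\mathbf y\|^2-\|\mathbf x\|^2.\tag{C.1}$$
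By (B.1), $d_{u^\sharp}$ is $\frac12$-Hölder with constant $C\|u\|$. Lemma B.2 now gives
$$\|d_u^\circ\|\le\|d_{u^\sharp}^\circ\|+Cp^{-1/2}\|u\|\le\big(4\sqrt2\,\gamma_*+o(1)\big)\|u\|.\tag{C.2}$$

**Step 2: the upper bound.** Put $\tilde v(b)=-v(-b)$, $B_h=\{\tilde v>h\}$ and $D(c)=\mathbb E_a|u(a)-\tilde v(a-c)|$. Then $\Phi_0=\frac12\langle D^\circ,w\rangle$. For $k\ne0$,
$$\hat D(k)=-2\int\hat{\mathbf 1}_{A_h}(k)\,\overline{\hat{\mathbf 1}_{B_h}(k)}\,dh,\qquad\hat d_u(k)=-2\int|\hat{\mathbf 1}_{A_h}(k)|^2\,dh .$$
Cauchy–Schwarz at each frequency gives
$$\|D^\circ\|^2\le\langle d_u^\circ,d_{\tilde v}^\circ\rangle\le\|d_u^\circ\|\,\|d_{\tilde v}^\circ\|.\tag{C.3}$$
Together with (C.2), this yields
$$\Phi_0\le\tfrac12\|D^\circ\|\,\|w\|\le\big(2\sqrt2\gamma_*+o(1)\big)\sqrt{\|u\|\|v\|}\,\|w\|\le(\gamma_*+o(1))\|\theta\|^2.\tag{C.4}$$
Sampling $(u_*,-u_*,w_*)$ gives asymptotic equality. By (3.2), $\gamma_p\to\gamma_*$.

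**Step 3: finding the frequency.** For stability, consider any sequence of neurons with $p\to\infty$ that approaches equality in (C.4). It suffices to show that a subsequence is $o(1)$-circular. Normalize so that $\|u\|=\|u_*\|$. Then $\|v\|\to\|u_*\|$ and $\|w\|\to\sqrt2\|u_*\|$.

By Lemma B.2, $u^\sharp\to u_*$ and $\tilde v^\sharp\to u_*$. By (C.1), the distribution of $d_u$ tends to that of $d_*$. Since $u_*$ is flat near $0$, formula (B.1) gives $d_*(z)=\sigma|z|$ for small $|z|$, where $\sigma=2u_*(0)/\pi$.

Let $E(\delta)=\{c:d_u(c)\le\sigma\delta\}$. For fixed small $\delta$, its density tends to $\delta/\pi$. Let $\delta\to0$ so slowly that $E(\delta)$ and $E(2\delta)$ have densities $(1+o(1))\delta/\pi$ and $(2+o(1))\delta/\pi$, and that $\delta p\to\infty$.

The function $d_u$ is even and subadditive. So $E=E(\delta)$ is symmetric, contains $0$, and satisfies $E+E\subset E(2\delta)$. By Freiman's theorem, $E$ lies in a progression $I$ with $|I|=(1+o(1))|E|$. After a dilation from (3.1), we may assume that $I$ is an interval.

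Every $c$ with $|c|\le|I|/2$ lies in $E-E$, by the pigeonhole principle. Hence $d_u(c)\le C\delta$ for $|c|\le|I|$. The largest element $e$ of $E$ satisfies $(|E|-1)/2\le e\le|I|$. Dividing $c$ by $e$ with remainder and using subadditivity, we obtain
$$d_u(c)\le\sigma\,|2\pi c/p|+o(1)\qquad\text{uniformly for }|c|<p/2.\tag{C.5}$$

**Step 4: finding the shape.** Regard $u$ as a step function on $\mathbb T$. By (C.5) and the Kolmogorov–Riesz criterion, a subsequence converges in $L^1$ to some $U$. The limit has the distribution of $u_*$. The norms converge, so the convergence also holds in $L^2$.

Moreover, $d_U(z)\le\sigma|z|$. So $U$ has total variation at most $2\pi\sigma=4u_*(0)$, which is twice the length of its range. Every nontrivial superlevel set has at least two boundary points. By the coarea formula, almost all of them have exactly two. Thus $U\in\mathcal U$ up to a null set, and $d_U=d_*$.

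Near-equality in (C.3) gives $\|d_u^\circ-d_{\tilde v}^\circ\|\to0$. The means of $d_u$ and $d_{\tilde v}$ have the same limit, so $d_{\tilde v}\to d_*$ in $L^2$. Averaging the inequality $d_{\tilde v}(c)\le d_{\tilde v}(c')+d_{\tilde v}(c-c')$ over $c'$ in a short interval around $0$ gives (C.5) for $\tilde v$. Along a further subsequence, therefore, $\tilde v\to\tilde U\in\mathcal U$.

The pair $U,\tilde U$ attains equality in (C.3) on $\mathbb T$, and in particular at frequency one. Corresponding superlevel sets of $U$ and $\tilde U$ are arcs of equal length. Equality in Cauchy–Schwarz says that their first Fourier coefficients differ by a phase independent of the level. Hence $\tilde U=U(\cdot+\psi)$ for some $\psi$.

It follows that $v\to-U(\psi-\cdot)$ and $D\to d_*(\cdot-\psi)$. Near-equality in the first step of (C.4) gives $w\to w_*(\cdot-\psi)$. These limits have bounded variation, so their samples converge to them in $L^2$. Undoing the dilation gives (4.2). ∎

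### C.2 Proof of Theorem 4.1

Choose $\delta\le\varepsilon\gamma_*/8$ so small that Theorem 6.1 applies with accuracy $\varepsilon/2$. Take $R\ge R_1(\delta)$, and consider $m$ independent copies of (5.1). With probability at least $1-p^{-2}$, all of them satisfy (5.2), and they are then $\varepsilon/2$-circular.

Condition on this event. The neurons remain independent. Their common law is invariant under (3.1), because both the chain and the conditions (5.2) are invariant. Each gap is therefore a sum of $m$ independent variables bounded by $CR^2$. By transitivity, each variable has mean
$$\frac p{p-1}\,\mathbb E\Phi_0\in\big[(\gamma_*-\delta)R^2,\ \gamma_pR^2\big].$$
By Hoeffding's inequality, all gaps are within $\varepsilon\gamma_*mR^2/8$ of their means, except with probability at most $2p^3e^{-c\varepsilon^2m}$. This is at most $p^{-2}$ when $C_0$ is large.

Finally, $\|\Theta\|^2=(1+o(1))mR^2$ and $\gamma_p=\gamma_*+o(1)$. Proposition 5.1 transfers these conclusions to (4.1) with relative errors $o(1)$. This proves parts 1 and 2.

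For part 3, let $t_*$ attain the minimum in (3.2), and choose $\alpha$ so that the smallest gap of $\alpha\Theta$ is $t_*$. Then
$$\mathcal J_\lambda(\alpha\Theta)\le\ell(t_*)+\frac{\lambda t_*}{(1-\varepsilon/2)\gamma_p}\le(1+\varepsilon)\inf\mathcal J_\lambda .\qquad∎$$

### C.3 Proof of Theorem 6.2

Put $\vartheta=\lambda/\gamma_p\le\frac12$ and $\Lambda(t)=\ell(t)+\vartheta t$. The minimizer of $\Lambda$ is
$$t_*=\log\frac{(p-1)(1-\vartheta)}{\vartheta}\ge\log(p-1).$$
For large $p$ we have $\Lambda(t_*)=-\log(1-\vartheta)+\vartheta t_*\le2\vartheta t_*$. Also, $\Lambda'\le-\vartheta/3$ on $(-\infty,t_*-1]$.

Let $\bar t$ be the average gap of $\Theta$. By Section 3.2,
$$2\varepsilon\vartheta t_*\ge\mathcal J_\lambda(\Theta)-\Lambda(t_*)\ge\big[\Lambda(\bar t)-\Lambda(t_*)\big]+\vartheta\big[\gamma_p\|\Theta\|^2-\bar t\,\big].$$
Both brackets are nonnegative. The first gives $\bar t\ge t_*-1-6\varepsilon t_*\ge t_*/2$ for small $\varepsilon$. The second then gives
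$$\sum_j\Big(\gamma_p\|\theta_j\|^2-\frac p{p-1}\Phi_0(\theta_j)\Big)\le4\varepsilon\gamma_p\|\Theta\|^2 .$$
Every summand is nonnegative by (3.2). So the neurons whose utility is below $1-2\sqrt\varepsilon$ times the maximum for their norm carry at most a fraction $2\sqrt\varepsilon$ of $\|\Theta\|^2$. For small $\varepsilon$, the other nonzero neurons are $\varepsilon'$-circular by Theorem 6.1. ∎

### C.4 Proof of Proposition 6.3

Normalize so that $\|\Theta\|=1$. Let $\mathbf w_c=(w_j(c))_j$, and let $\mathbf h_c$ be the mean hidden vector over the pairs with $a+b=c$. Its $j$th entry is at most $\|u_j\|+\|v_j\|$, so $|\mathbf h_c|\le\sqrt2$.

Averaging the gaps gives $\langle\mathbf h_c,\mathbf w_c-\mathbf w_{c'}\rangle\ge\gamma$ for $c'\ne c$. The vectors $\mathbf w_c$ are therefore $\gamma/\sqrt2$-separated. Since $\mathbb E_c|\mathbf w_c|^2\le1$, at least $p/2$ of them lie in the ball of radius $\sqrt2$ in their $d$-dimensional span. Comparing volumes gives $p/2\le(1+4/\gamma)^d$. ∎
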